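# The Asymptotic Duality Gap of Higher-Order Symmetric Dual Programs with Separable Nonconvex Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study symmetric dual programs over compact convex sets whose kernel is a sum of $N$ continuous blocks $f_i(x^i,y^i)$. The constraints may be arbitrary continuous variational inequalities with auxiliary variables. No convexity or invexity of the kernel is assumed. For blocks from a fixed compact family, the tightest primal and dual bounds are shown to equal, up to $o(N)$, the minimum and maximum of one function $\nu\mapsto\sum_i c_\nu(f_i)$. The multiplier $\nu$ ranges over the valuations of the Lazard ring. This gives a necessary and sufficient condition for the gap per block to vanish. It also represents every additive minimax value that respects continuous replies as an average of the $c_\nu$.**

***Index Terms*—Higher-order symmetric duality, separable kernels, duality gap, complex cobordism, valuations.**

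## I. INTRODUCTION

Dantzig, Eisenberg and Cottle [1] established symmetric duality for convex-concave kernels, and Mond and Weir [2] treated pseudoconvex-pseudoconcave ones. Mangasarian [3] brought auxiliary variables into dual programs. Verma, Mathur and Gulati [4], motivated by the prospect of tighter bounds, combined these ideas for a kernel with two independent blocks, one invex and one pseudoinvex. Their model raises a basic question: how far can auxiliary variables and better constraints close the gap of a separable problem when every invexity hypothesis is dropped?

For separable minimization, Aubin and Ekeland [5] showed that the duality gap per block tends to zero. For minimax problems, Sikorav, Chaperon and Viterbo constructed a homological minimax value (see [6]), and Wei [7], using an example of Laudenbach, showed that it depends on the coefficient field. Dold [8] related parametrized fixed point problems to stable homotopy. The nilpotence theorem [9], [10] decides whether some power of a stable obstruction vanishes. These results do not determine the rate at which a gap grows with the number of blocks.

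In this paper that rate is determined. Let $L(f)\le U(f)$ be the tightest primal and dual values in the class of programs defined in Section III. For every continuous kernel $f$ on a product of compact convex sets, we prove

$$\lim_{N\to\infty}\frac{L(f^{\oplus N})}{N}=\min_\nu c_\nu(f),\qquad \lim_{N\to\infty}\frac{U(f^{\oplus N})}{N}=\max_\nu c_\nu(f).$$

The proof also covers unequal blocks from a compact family. Examples show that a positive gap can disappear in the limit, and that a gap invisible to homology over every field can persist.

The form of the answer is modelled on Strassen's asymptotic spectrum [11] and Rees's valuation theorem [12]. The descent argument adapts an idea of Bhatt and Scholze [13, Sec. 11] to ring spectra.

## II. PREREQUISITES

A *kernel* is a continuous function $f:X\times Y\to\mathbb R$, where $X,Y$ are nonempty compact convex subsets of Euclidean spaces. The variable $x$ is minimized and $y$ is maximized. Put $f^*(y,x)=-f(x,y)$ and

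$$(f\oplus f')((x,x'),(y,y'))=f(x,y)+f'(x',y').$$

**Definition 2.1** An *additive value* is a real function $V$ on kernels such that $V(f\oplus f')=V(f)+V(f')$ and

$$\min_x f(x,\zeta(x))\le V(f)\le\max_y f(\xi(y),y)\tag{2.1}$$

for all continuous *replies* $\zeta:X\to Y$ and $\xi:Y\to X$.

In $f\oplus f^*$ either side obtains $0$ by copying the other. Hence

$$V(f^*)=-V(f).\tag{2.2}$$

**Definition 2.2** A *valuation* of a commutative ring is a map $\nu$ into $[0,\infty]$ with $\nu(1)=0$, $\nu(0)=\infty$, $\nu(ab)=\nu(a)+\nu(b)$ and $\nu(a+b)\ge\min\{\nu(a),\nu(b)\}$. A *multiplier* is a valuation of the Lazard ring $\Lambda=\mathbb Z[a_1,a_2,\dots]$. Under pointwise convergence the multipliers form a compact metrizable space $\mathcal M$.

We use the standard theory of ring spectra and their modules [14]. The sphere spectrum is $S$, and $M/a$ is the cone of multiplication by $a$ on $M$. Periodic complex cobordism $MP$ is a commutative ring spectrum with $\pi_*MP=\Lambda[u^{\pm1}]$, $|u|=2$. Three published results are needed.

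**(F1)** (Angeltveit [15]) If $R$ is a commutative ring spectrum with homotopy in even degrees and $a$ is a non-zero-divisor, then $R/a$ admits an associative ($A_\infty$) $R$-algebra structure.

**(F2)** (de Jong [16, Thms. 4.1, 8.2]) Every integral affine scheme of finite type over $\mathbb Z$ is the image of a regular integral scheme under a proper, generically finite map.

**(F3)** (Hopkins and Smith; see [17] and [18, App. B]) For each prime $p$, the Adams–Novikov filtration of a nonzero element of $\pi_k$ of a connective $p$-local spectrum is $o(k)$, uniformly in the spectrum.

We use (F3) in the following form. There is a function $\gamma_p(k)=o(k)$ such that, if $\pi_iE=0$ for $i<-k$ and $\alpha:E\to E$ is null after smashing with $MP$, then $\alpha^s$ kills $\pi_0(E)_{(p)}$ for $s\ge\gamma_p(k)$. This holds because $\alpha^s$ has filtration at least $s$.

Put

$$\mathbf S=S[\tau]=\Sigma^\infty_+\mathbb N,\qquad \mathbf A=MP[\tau],\qquad A=\Lambda[\tau],\qquad A_k=\mathbb Z[a_1,\dots,a_k,\tau].$$

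A *presentation* consists of finitely many variables $z$ and relations $e_1,\dots,e_r\in A[z]$. It defines an algebra $B=A[z]/(e)$ and a *Koszul module*

$$\mathbf B=\mathbf A[z]/e_1\otimes_{\mathbf A[z]}\cdots\otimes_{\mathbf A[z]}\mathbf A[z]/e_r,$$

which has a unit $\mathbf A[z]\to\mathbf B$.

The presentation is *regular of index $k$* if $e$ is a regular sequence in $A_k[z]$ and $B_0=A_k[z]/(e)$ is a regular domain. Then $B=B_0[a_i:i>k]$ is a Krull domain and $\pi_*\mathbf B=B[u^{\pm1}]$. By (F1), $\mathbf B$ is an associative algebra. Extending a regular presentation to another gives a map of algebras, if the structures on the old factors are retained. The empty presentation is regular.

A valuation ring $O$, of any rank, is called *closed* if its fraction field is algebraically closed. Given $A\to O$, a *point* of a presentation is an $A$-algebra map $B\to O$.

**Lemma 2.1** Let a regular presentation have a point in a closed valuation ring $O$. It extends, together with its point, to a regular presentation of arbitrarily large index such that $B_0\to O$ is injective and any prescribed finitely many elements of $O$ are values of new variables.

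Given finitely many other presentations with points in $O$, one can also arrange that their Koszul modules map to $\mathbf B$. These maps are unital, linear over the respective polynomial rings, and compatible with the points.

*Proof:* Raise the index as required. Consider the subring of $O$ generated by the image of $B_0$ and the prescribed elements. By (F2) and the valuative criterion of properness, it lies in a finitely generated regular subring $B_0'\subset O$.

Write $B_0'=B_0[z']/J$, with the prescribed elements among the values of $z'$. Both rings are regular. Hence $J$ is generated by a regular sequence after inverting some $h$ that maps to a unit of $O$. Append a relation $hz''-1$ and then this sequence.

For the last assertion, include the other presentations' variables among $z'$ and take the index large. Their relations vanish in $O$, hence in the new $B_0$. So the unit of $\mathbf B$ extends over each of their cones. Multiply these extensions. ∎

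A class of finitely presented $A$-algebras is *local* if it satisfies the following conditions.

1. It contains $0$ and every finitely presented algebra receiving a map from a member.
2. It contains $B$ if it contains $B/a$ and $B/b$, where $ab=0$.
3. It contains $B$ if it contains $B[z]/(az-b)$ and $B[z]/(bz-a)$ for some $a,b\in B$.
4. It contains $B$ if it contains $B[z]/(h)$ for some nonconstant monic $h$.

**Lemma 2.2** If every closed valuation ring over $A$ receives an $A$-algebra map from a member of a local class, then $A$ belongs to the class.

*Proof:* Suppose not. Conditions 2–4 let us pass from a nonmember to another nonmember while killing one factor of a zero product, making one of two elements divide the other, or adjoining a root of a monic polynomial. All rings involved are countable. So there is a sequence of nonmembers, starting at $A$, in which every such task is eventually performed.

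Its colimit is a nonzero domain with totally ordered divisibility, in which nonconstant monic polynomials have roots. It is therefore a closed valuation ring. Some member maps to it, and hence to a finite stage. This contradicts condition 1. ∎

**Lemma 2.3** Let $\mathcal I$ be a thick tensor ideal of $\mathbf A$-modules. The algebras having a Koszul module in $\mathcal I$ form a local class, and all their Koszul modules lie in $\mathcal I$.

*Proof:* Let $\mathbf B\in\mathcal I$, and let $B\to B'=A[z']/(e')$ send $z$ to $h(z')$. The module $M=\mathbf A[z,z']/(e',z-h)$ is equivalent to $\mathbf B'$. Each relation $e_i$ of $B$ lies in the ideal $(e',z-h)$, so it acts nilpotently on $M$. Thus $M$ lies in the thick subcategory generated by

$$M/(e)=(\mathbf B\otimes_{\mathbf A}\mathbf B')/(z-h)\in\mathcal I.$$

This proves condition 1 and the last assertion.

For condition 2, $\mathbf B/ab$ is a Koszul module of $B$ and an extension of $\mathbf B/a$ and $\mathbf B/b$. For condition 4, $\mathbf B[z]/h$ is a sum of copies of $\mathbf B$.

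For condition 3, multiplication by $az-b$ maps the first of the following arrows to the second:

$$\mathbf B[z]\oplus z^{-1}\mathbf B[z^{-1}]\to\mathbf B[z^{\pm1}],\qquad \mathbf B[z]\oplus\mathbf B[z^{-1}]\to\mathbf B[z^{\pm1}].$$

The first is an equivalence and the second has fibre $\mathbf B$. Taking cones shows that $\mathbf B$ is the fibre of

$$\mathbf B[z]/(az-b)\oplus\mathbf B[z^{-1}]/(a-bz^{-1})\to\mathbf B[z^{\pm1}]/(az-b).$$

The source lies in $\mathcal I$ by hypothesis. So does the target, by condition 1, since an inverse can be adjoined through a relation $zz'-1$. ∎

## III. HIGHER-ORDER SYMMETRIC PAIRS AND THEIR MULTIPLIERS

Let $W,W'$ be nonempty compact convex sets, let $G,H$ be continuous vector functions, and let $N_Z$ denote the normal cone of $Z$.

**Primal Problem (HP):** Minimize $f(x,y)$ subject to

$$G(x,y,p)\in N_{Y\times W}(y,p),\qquad x\in X,\ y\in Y,\ p\in W.$$

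**Dual Problem (HD):** Maximize $f(x,y)$ subject to

$$-H(x,y,r)\in N_{X\times W'}(x,r),\qquad x\in X,\ y\in Y,\ r\in W'.$$

With $G=\nabla_yf$, $H=\nabla_xf$ and no auxiliary variables, this is a Mond–Weir pair. For $y$ in a cone $C$, the condition $G\in N_C(y)$ reads $G\in C^*$, $y^TG\ge0$, as in constraints (3.1) and (3.3) of [4]. Our formulation differs from [4] in three ways. The sets are compact, $G$ and $H$ are arbitrary, and the auxiliary variables obey variational constraints of their own and do not enter the objective.

By projection, the primal constraints are exactly the equations $(y,p)=\Phi(x,y,p)$ with $\Phi$ a continuous map into $Y\times W$. The dual constraints have the same form. Brouwer's theorem gives a pair $(x,y)$ feasible in both programs, so $\min(\mathrm{HP})\le\max(\mathrm{HD})$. The classical invexity hypotheses serve to force the reverse inequality. Without them, the tightest bounds are

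$$L(f)=\sup_{W,G}\min(\mathrm{HP}),\qquad U(f)=\inf_{W',H}\max(\mathrm{HD})=-L(f^*).$$

We call $U(f)-L(f)$ the *gap*. Imposing constraints block by block gives

$$L(f\oplus f')\ge L(f)+L(f').\tag{3.1}$$

The fixed point form shows that $L$ and $U$ are invariant under homeomorphisms of $X$ and of $Y$. Until Proposition 3.4, take $X,Y$ semialgebraic, with $Y\subset\mathbb R^m$ and $0\in\operatorname{int}Y$. For compact semialgebraic $D\subset X\times Y$, put

$$T(D)=(D\cup (X\times\partial Y))/(X\times\partial Y).$$

Let $\pi_D:T(D)\to Y/\partial Y\cong S^m$ be the projection. The next lemma is in the spirit of [8].

**Lemma 3.1** Some program (HP) has no feasible point with $(x,y)\in D$ if and only if $\pi_D$ is stably null.

*Proof:* If $m=0$, both conditions say that $D$ is empty. Let $m\ge1$ and $D'=D\cup (X\times\partial Y)$.

Suppose that $\pi_D$ is stably null. The cofibre sequence of the pair shows that $X\times\partial Y\to\partial Y$ extends stably over $D'$. So for large $k$, its join with $S^{k-1}$ extends to a map $D'*S^{k-1}\to\partial Y*S^{k-1}$.

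Let $W$ be the unit ball of $\mathbb R^k$, and use $|p|$ as the join parameter. We obtain a nowhere zero map $E:D'\times W\to\mathbb R^{m+k}$ that equals $((1-|p|)y,p)$ when $y\in\partial Y$ or $|p|=1$. Extend $E$ by this formula to $X\times\partial(Y\times W)$, and then continuously to $X\times Y\times W$. Put $G=-E$.

A feasible point satisfies $E^T(y,p)\le0$, which fails on $\partial(Y\times W)$. So $(y,p)$ is interior, $E=0$ there, and $(x,y)\notin D$.

Conversely, suppose that $\Phi$ has no fixed point over $D$. Take $Z=Y\times W$ of full dimension $m+k$, with $0$ interior. Shrink $\Phi$ slightly so that it maps into the interior. The maps $(y,p)-s\Phi$, $0\le s\le1$, form a homotopy of maps of pairs

$$((D\times W)\cup (X\times\partial Z),\ X\times\partial Z)\to(\mathbb R^{m+k},\mathbb R^{m+k}\setminus0).$$

The first represents $\Sigma^k\pi_D$, and the last has no zero. ∎

A *step kernel* is a bounded function $g:X\times Y\to\mathbb Z$ with closed semialgebraic sublevel sets. Put $T_j=T(\{g\le j\})$ and

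$$P(g)=\Sigma^{-m}\Sigma^\infty\bigvee_{j\in\mathbb Z}T_j .$$

Let $\tau$ act by the inclusions $T_j\subset T_{j+1}$. Define $\varepsilon:P(g)\to\mathbf S[\tau^{-1}]$ on the $j$th summand as $\tau^j$ times the projection.

Triangulate all the $T_j$ together. Then $\bigvee T_j$ has one free $\mathbb N$-cell for each cell of $T(X\times Y)$ other than the base point, beginning at the level where that cell appears. Thus $P(g)$ is a finite cell $\mathbf S$-module. The map $\varepsilon$ becomes an equivalence when $\tau$ is inverted. Levels add on product cells, so

$$P(g\oplus g')\simeq P(g)\otimes_{\mathbf S}P(g'),\tag{3.2}$$

compatibly with $\varepsilon$ up to sign.

Write $P=P(g)$. An element $\beta\in A[z][\tau^{-1}]$ is a *generator* for $g$ on a Koszul module $\mathbf B$ if there are $\sigma\in\pi_0(\mathbf B\otimes_{\mathbf S}P)$ and an $\mathbf S$-linear map $\psi:P\to\mathbf B$ such that, with values in $\mathbf B[\tau^{-1}]$,

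$$\varepsilon(\sigma)=\beta,\qquad \varepsilon\simeq\beta\psi.$$

Generators are preserved by unital $\mathbf A[z]$-linear maps. On a regular presentation, the two conditions give

$$\varepsilon\big(\pi_0(\mathbf B\otimes_{\mathbf S} P)\big)=\beta B.\tag{3.3}$$

**Lemma 3.2** For every map from $A$ to a closed valuation ring $O$, some regular presentation with a point in $O$ carries a generator for $g$.

*Proof:* We first arrange that $\mathbf B\otimes_{\mathbf S} P$ is a finite sum of shifts of modules $\mathbf B$ and $\mathbf B/b$ with $b\ne0$. Use induction on the cells of $P$.

Each summand already constructed has homotopy in one parity. The next attaching map therefore meets only the summands of its own parity. Their sum is, up to a shift, the cone of a matrix $\mathbf B^s\to\mathbf B^t$. The attaching map lifts to $\mathbf B^t$, so the new cell adds a column to the matrix.

Over $O$ the enlarged matrix is diagonalized by invertible row and column operations. By Lemma 2.1 the same holds over an extended regular presentation. Since $\mathbf B/0=\mathbf B\oplus\Sigma\mathbf B$, this completes the induction.

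If $\tau=0$ in $B$, every $\beta$ is a generator. Otherwise the sum becomes free of rank one when $\tau$ is inverted. Exactly one summand is then free, and the others vanish on inverting $\tau$. So $\varepsilon$ is the projection onto the free summand followed by multiplication by some $\beta$. The inclusion and projection of that summand give $\sigma$ and $\psi$. ∎

Now let $O$ be the valuation ring of an algebraically closed field with a real valuation $w$. Let $\varphi:A\to O$ satisfy $w(\varphi(\tau))=1$. Define

$$c(g,\varphi)=w(\beta),$$

where $\beta$ is a generator on any presentation with a point in $O$, evaluated at that point. Lemma 2.1 moves any two generators to a common regular presentation. By (3.3), the number is well defined.

**Lemma 3.3** The number $c(g,\varphi)$ depends only on $g$ and $\nu=w\circ\varphi|_\Lambda$, and every $\nu\in\mathcal M$ occurs. Denoting it by $c(g,\nu)$, we have:

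(i) $c(\cdot,\nu)$ is monotone and additive under $\oplus$, and $c(g+1,\nu)=c(g,\nu)+1$;

(ii) $c(lg,l\nu)=l\,c(g,\nu)$ for positive integers $l$;

(iii) $c(\cdot,\nu)$ satisfies (2.1) for continuous semialgebraic replies with values in the relative interior;

(iv) $c(g,\cdot)$ is continuous on $\mathcal M$.

*Proof:* The number is unchanged when $O$ is enlarged. The extensions of a valuation to an algebraic closure are conjugate, so it depends only on $w\circ\varphi$. Every $\nu$ occurs through its Gauss extension $\sum b_i\tau^i\mapsto\min_i(\nu(b_i)+i)$.

Enlarge $O$ by a unit $t$ with transcendental residue. Define $\varphi'$ to equal $\varphi$ on $\Lambda$, with $\varphi'(\tau)=t\varphi(\tau)^l$. Then $(w/l)\circ\varphi'$ is the Gauss extension of $\nu/l$.

Base change along $\tau\mapsto t\tau^l$ carries $P(g)$ to $P(lg)[t^{\pm1}]$. The equivalence sends $T_j(g)$ to $t^jT_{lj}(lg)$. It matches the free cells and respects $\varepsilon$. A generator for $g$ at $\varphi'$ therefore gives one for $lg$ at $\varphi$, with the same image in the field. Hence $c(lg,\varphi)=l\,c(g,\varphi')$, the latter computed with $w/l$. The case $l=1$ proves dependence on $\nu$ alone, and the general case proves (ii).

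If $g\ge g'$, inclusion gives a map $P(g)\to P(g')$ respecting $\varepsilon$. Monotonicity follows from (3.3). By (3.2), generators multiply on the tensor product of their Koszul modules. Adding $1$ to $g$ multiplies a generator by $\tau$. This proves (i).

If $g\le j$ on the graph of $\xi$, that graph gives a section of $T_j\to S^m$. So $c\le j$ by (3.3). If $g>j$ on the graph of $\zeta$, push $y$ radially away from $\zeta(x)$ to $\partial Y$. This contracts the maps $T_i\to S^m$, $i\le j$, compatibly. Hence $\varepsilon$ lifts to $\tau^{j+1}\mathbf S$, and $c\ge j+1$. This proves (iii), and also finiteness.

For a finitely presented $A$-algebra $B$, let $\mathcal M(B)$ be the compact space of its valuations with $w(\tau)=1$. Consider the algebras for which $w\mapsto c(g,w|_\Lambda)$ is continuous on $\mathcal M(B)$. They form a local class, because conditions 2–4 give continuous surjections of compact Hausdorff spaces. The class contains each algebra carrying a generator, since there the function is $w(\beta)$. By Lemmas 3.2 and 2.2 it contains $A$. The Gauss extension is continuous in $\nu$, and (iv) follows. ∎

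**Proposition 3.4** For each $\nu\in\mathcal M$, the formula

$$c_\nu(f)=\lim_{k\to\infty}\tfrac1k\,c(\lceil kf\rceil,k\nu),\tag{3.4}$$

for semialgebraic kernels, extends to an additive value on all kernels. It is continuous in $\nu$ and 1-Lipschitz in $f$ for the uniform norm.

*Proof:* We have $|l\lceil kf\rceil-\lceil klf\rceil|\le l$. By Lemma 3.3(i) and (ii), the terms with indices $k$ and $kl$ differ by at most $1/k$. So the limit exists and lies within $1/k$ of the $k$th term, uniformly in $\nu$.

Additivity, the Lipschitz bound and continuity in $\nu$ pass to the limit. Polynomial approximation of kernels and replies gives an additive value on all continuous kernels over semialgebraic sets.

For general $X,Y$, transport $f$ by homeomorphisms to cubes. If $f',f''$ are two such transports, each side has a reply giving $0$ in $f'\oplus f''^*$. By (2.1) and (2.2), $c_\nu(f')=c_\nu(f'')$. ∎

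The last lemma turns information about one block into information about many. We say that $\varepsilon$ *lifts to* an algebra $\mathbf B$ if the induced map $P\to\mathbf B[\tau^{-1}]$ factors through $\mathbf B$.

**Lemma 3.5** Work over $\mathbf R=\mathbf S$ or $\mathbf R=\mathbf A$. Let $P$ be a finite cell module, and let $\varepsilon:P\to\mathbf R[\tau^{-1}]$ lift to each of finitely many associative algebras $\mathbf B_i$. Then there are an integer $q$ and a map $\iota:\mathbf R\to Q$ of finite cell modules with the following properties, where $\partial_N:F_N\to\mathbf R$ is the fibre of $\iota^{\otimes N}$.

(a) Each $\mathbf B_i\otimes\iota$ is a split injection of $\mathbf B_i$-modules.

(b) For any algebra $\mathbf B$ with this splitting property, $\tau^{2q}$ is null on the $\mathbf B$-module $\mathbf B\otimes F_N$ for every $N$.

(c) If $\tau^j\partial_N=0$, then $\tau^j\varepsilon^{\otimes N}$ lifts to $\mathbf R$.

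*Proof:* Let $\psi_i:P\to\mathbf B_i$ be the lifts. Since $P$ is compact, for large $q$ there is a lift $\phi:P\to\mathbf R$ of $\tau^q\varepsilon$ that agrees with $\tau^q\psi_i$ in every $\mathbf B_i$. Let $Q$ be the pushout of

$$\mathbf R\xleftarrow{\ \phi\ }P\xrightarrow{\ \tau^q\ }P,$$

with structure maps $\iota:\mathbf R\to Q$ and $\kappa:P\to Q$. The unit and $\psi_i$ define a map $Q\to\mathbf B_i$, which gives (a).

The cofibre of $\iota$ is $P/\tau^q$. Applying the splitting repeatedly gives, compatibly with the map from $\mathbf B$,

$$\mathbf B\otimes Q^{\otimes N}\simeq\mathbf B\oplus\bigoplus_{0\le s<N}\mathbf B\otimes(P/\tau^q)\otimes Q^{\otimes s}.$$

Since $\tau^{2q}$ is null on $P/\tau^q$, (b) follows.

In (c), the map $\tau^j$ extends to $\rho:Q^{\otimes N}\to\mathbf R$. After inverting $\tau$ we have $\kappa=\iota\varepsilon$. So $\rho\kappa^{\otimes N}$ is the required lift. ∎

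## IV. DUALITY THEOREMS

**Theorem 4.1 (Weak Duality).** Every additive value $V$ satisfies $L(f)\le V(f)\le U(f)$. In particular, this holds for each $c_\nu$.

*Proof:* Write the primal constraint as $\omega=\Phi(x,\omega)$, where $\omega=(y,p)\in Z=Y\times W$. For $K>0$, the kernel $b(\omega,\omega')=K|\omega-\omega'|$ on $Z\times Z$ has $V(b)=0$ by (2.1).

In $f\oplus b$, let the maximizer answer $(x,\omega)$ by $(y,\Phi(x,\omega))$. Then

$$V(f)\ge\min_{x,\omega}\{f(x,y)+K|\omega-\Phi(x,\omega)|\}.$$

As $K\to\infty$, the right side tends to $\min(\mathrm{HP})$. The upper bound follows from (2.2). ∎

**Theorem 4.2 (Strong Duality).** Let $\mathcal F$ be a family of kernels, defined on finitely many products $X\times Y$ and compact in the uniform norm. There is a function $e(N)=o(N)$ such that, for all $f_1,\dots,f_N\in\mathcal F$ and $f=f_1\oplus\dots\oplus f_N$,

$$0\le\min_{\nu\in\mathcal M}\sum_{i=1}^Nc_\nu(f_i)-L(f)\le e(N),$$

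$$0\le U(f)-\max_{\nu\in\mathcal M}\sum_{i=1}^Nc_\nu(f_i)\le e(N).$$

In particular, for any kernel $f$, the gap of $f^{\oplus N}$ is $o(N)$ if and only if $c_\nu(f)$ is independent of $\nu$.

*Proof:* The left inequalities follow from Theorem 4.1. By (2.2) it suffices to treat $L$. In Steps 1 and 2, $g$ is a step kernel with $c(g,\nu)\ge0$ for all $\nu$, and $P=P(g)$.

*Step 1. There is a $j\ge0$ such that $\tau^j\varepsilon^{\otimes N}$ lifts to $\mathbf A$ for every $N$.*

Take a regular presentation carrying a generator $\beta$. We claim that $\varepsilon$ lifts to $\mathbf B$. This is trivial if $\tau=0$ in $B$. Otherwise, each height one prime of $B$ containing $\tau$ defines a real valuation $w$, normalized by $w(\tau)=1$, and

$$w(\beta)=c(g,w|_\Lambda)\ge0.$$

At the other height one primes $\beta$ is integral, because $\beta\in B[\tau^{-1}]$. As $B$ is a Krull domain, $\beta\in B$. Thus $\beta\psi$ is a lift.

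By Lemmas 3.2, 2.2 and 2.3, these algebras generate a thick tensor ideal containing $\mathbf A$. Finitely many of them, $\mathbf B_1,\dots,\mathbf B_r$, already do so. Apply Lemma 3.5 to them and to $\mathbf A\otimes_{\mathbf S}P$.

Consider the modules $M$ for which a single power of $\tau$ is null on $M\otimes F_N$ for all $N$. They form a thick tensor ideal, since exponents add in cofibre sequences. By (a) and (b) it contains each $\mathbf B_i$, so it contains $\mathbf A$. Now apply (c).

*Step 2. For some $N\ge1$, $\tau^N\varepsilon^{\otimes N}$ lifts to $\mathbf S$.*

Apply Lemma 3.5 afresh, over $\mathbf S$, to the map $\tau^j\varepsilon^{\otimes(j+1)}$ and the algebra $\mathbf A$. Let $E_n$ be the $\mathbf S$-linear dual of $F_n$, so that $\partial_n\in\pi_0E_n$. The cells of $Q^{\otimes n}$ have dimension $O(n)$. Hence $\pi_iE_n=0$ for $i<-dn$, for some fixed $d$.

By (b) and duality, $\tau^{2q}$ is null on $\mathbf A\otimes_{\mathbf S}E_n=MP\otimes E_n$. By (F3),

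$$\tau^{2qs}\partial_n=0\ \text{ in }\pi_0(E_n)_{(p)}\qquad\text{for }s\ge\gamma_p(dn).$$

Only finitely many primes matter. The class $\partial_1$ vanishes in $MP$-homology, and the unit of $MP$ splits rationally, so $\partial_1$ has finite order $h$. Thus $\iota$ splits over $\mathbf S[1/h]$. By (b), $\tau^{2q}\partial_n$ vanishes at every prime not dividing $h$.

Consequently $\tau^{s_n}\partial_n=0$ for some $s_n=o(n)$. For large $n$ we have $\tau^n\partial_n=0$. Then (c) proves the claim with $N=(j+1)n$.

*Step 3. Equal blocks.*

Let $f$ be a semialgebraic kernel and put $\lambda=\min_\nu c_\nu(f)$. Fix $k$, and set

$$s=\Big\lfloor\min_\nu c(\lceil kf\rceil,\nu)\Big\rfloor,\qquad g=\lceil kf\rceil-s.$$

The error bound for (3.4) gives $s\ge k\lambda-2$. Choose $N$ for $g$ by Step 2.

On the summand of $P(g^{\oplus N})$ at level $-N-1$, the map $\tau^N\varepsilon^{\otimes N}$ is the projection into the summand $\tau^{-1}S$ of $\mathbf S[\tau^{-1}]$. This component is null, because the map lifts to $\mathbf S$. So $\pi_D$ is stably null for $D=\{g^{\oplus N}\le-N-1\}$.

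By Lemma 3.1, some program (HP) has $g^{\oplus N}\ge-N$ at all its feasible points. Since $kf\ge g+s-1$,

$$L(f^{\oplus N})\ge N(s-2)/k\ge N(\lambda-4/k).$$

By (3.1) and Fekete's lemma, $L(f^{\oplus N})/N$ converges to its supremum. As $k$ is arbitrary, the limit is $\lambda$. Uniform approximation and invariance under homeomorphisms extend this to all kernels.

*Step 4. Unequal blocks.*

Let $K$ bound the uniform norms in $\mathcal F$, and fix $0<\delta<1$. Replace each block by a member of a $\delta$-net $h_1,\dots,h_r$. This changes $L$ and each $c_\nu$ by at most $\delta N$. Suppose that $h_i$ occurs $N_i$ times.

Fix an integer $l>r/\delta$. Let $h$ be the sum containing $\lfloor lN_i/N\rfloor$ copies of each $h_i$, and put $n=\lfloor N/l\rfloor$. The whole kernel consists of $h^{\oplus n}$ and at most $l+\delta N$ further blocks. By (3.1), the difference to be estimated is at most

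$$n\min_\nu c_\nu(h)-L(h^{\oplus n})+2K(l+\delta N)+2\delta N.$$

There are finitely many possible $h$, so Step 3 applies uniformly. Divide by $N$, let $N\to\infty$, and then let $\delta\to0$. ∎

**Theorem 4.3 (Converse Duality).** A function $V$ on kernels is an additive value if and only if there is a Borel probability measure $\mu$ on $\mathcal M$ such that

$$V(f)=\int_{\mathcal M}c_\nu(f)\,d\mu(\nu)\quad\text{for all }f.$$

*Proof:* Such integrals are additive values by Proposition 3.4. Conversely, let $V$ be an additive value. Theorems 4.1 and 4.2, applied to $f^{\oplus N}$, give

$$\min_\nu c_\nu(f)\le V(f)\le\max_\nu c_\nu(f).\tag{4.1}$$

The functions $\nu\mapsto c_\nu(f)$ form an additive subgroup of $C(\mathcal M)$ containing the constants. Applying (4.1) to $f\oplus f'^*$ shows that $V$ is a well defined homomorphism on this subgroup, dominated by the maximum.

It extends to the rational span, and by continuity to its closure, which is a real subspace. The Hahn–Banach theorem extends it to a linear functional on $C(\mathcal M)$ dominated by the maximum. This functional is positive and sends $1$ to $1$. The Riesz theorem supplies $\mu$. ∎

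**Theorem 4.4 (Self Duality).** Let $h$ be a kernel on $X\times X$ with $h(x,y)=-h(y,x)$. Then $c_\nu(h)=0$ for every $\nu$. For any kernel $f$, the sums $(f\oplus h)^{\oplus N}$ and $f^{\oplus N}$ have the same bounds $L$ and $U$ up to $o(N)$.

*Proof:* Since $h^*=h$, (2.2) gives $c_\nu(h)=0$. Apply Theorem 4.2. ∎

## V. SPECIAL CASES

**(a) Invex kernels.** Let $f$ be $C^1$, and suppose that for each $y$ every Karush–Kuhn–Tucker point of $f(\cdot,y)$ on $X$ is a global minimizer. The first-order dual has value $\max_y\min_xf$. A primal constraint that fixes $y$ attains the same value. Thus $L(f)=c_\nu(f)=U(f)$ for all $\nu$, and the multiplier plays no role in the classical theory.

**(b) A computable class.** Let $f\ge0$ be semialgebraic and put $D_t=\{f\le t\}$. Assume that $T(D_0)\to T(D_t)$ is an equivalence for $0\le t<1$, and that $\pi_{D_t}$ is an equivalence for $t\ge1$. Let $S\to C$ be the cofibre of $\Sigma^{-m}\pi_{D_0}$. Suppose that there are unital $MP$-linear maps in both directions between $MP\otimes C$ and $MP/(b_1,\dots,b_r)$. Then

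$$c_\nu(f)=\min\{1,\nu(b_1),\dots,\nu(b_r)\}.\tag{5.1}$$

Indeed, $P(\lceil kf\rceil)$ is the fibre of $\mathbf S\to C\otimes\mathbf S/\tau^k$. So the ideal in (3.3) is the annihilator of the unit of $\mathbf B/(\tau^k,b_1,\dots,b_r)$. By Lemma 2.1 we may assume that an element $b$ of least valuation in this list divides the others. They then act as zero on the algebra $\mathbf B/b$, so the annihilator is $bB$. Now (3.4) gives (5.1).

The assumptions on $D_t$ hold for $f=|y-\theta(x)|^2$ on unit balls, whenever $\theta$ is a homogeneous polynomial map with $|\theta(x)|=|x|^d$ that is a fibre bundle away from $0$. For $t<1$, the set $D_t$ retracts onto the graph of $\theta$. Its part with $|y|=1$ retracts onto the boundary of the graph, by lifting the segment from $\theta(x)$ to $y$. For $t\ge1$, contract $x$ to $0$. The map $\pi_{D_0}$ is the suspension of the map that $\theta$ induces on unit spheres.

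**(c) A gap that disappears.** Take the Hopf map

$$\theta(x_1,x_2)=(2x_1\bar x_2,\ |x_1|^2-|x_2|^2)$$

from $\mathbb C^2$ to $\mathbb R^3$. It is stably nontrivial, so $L(f)=0$ by Lemma 3.1. It is null after smashing with $MP$, so (5.1) with $r=0$ gives $c_\nu(f)=1$. Theorem 4.1 and the constraint $x=0$ give $U(f)=1$.

Blockwise constraints therefore leave a gap of $N$ for $f^{\oplus N}$. Constraints that couple the blocks reduce it to $o(N)$.

**(d) A gap that persists.** Let $f_d=|y-x^d|^2$ on two unit discs in $\mathbb C$. By (5.1), $c_\nu(f_d)=\min\{1,\nu(d)\}$. For $f=f_4\oplus f_2^*$ and $s=\nu(2)$,

$$c_\nu(f)=\min\{1,2s\}-\min\{1,s\}.$$

Hence $L(f^{\oplus N})/N\to0$ and $U(f^{\oplus N})/N\to\frac12$. The homological minimax value over a field records only whether $d$ vanishes in that field. It cannot distinguish $f_2$ from $f_4$.

**(e) Valuations of the integers do not suffice.** Every map from a finite spectrum to $S$ arises from a kernel satisfying the assumptions on $D_t$ in (b). Represent it, up to suspension, by a simplicial map from a finite complex to the boundary of a simplex $Y$. Embed the cone on that complex in a simplex $X$, and let $D$ be the graph of the coned map. By semialgebraic triangulation, $\min\{1,K\operatorname{dist}(\cdot,D)\}$ has the required sublevel sets for large $K$.

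For an odd prime $p$, Adams's self-map [19] gives finite spectra $C_i=S/(p,v_1^i)$, $i=1,2$, with $MP\otimes C_i\simeq MP/(p,v_1^i)$. Here $v_1\in\Lambda$ reduces to a polynomial generator of $\Lambda/p$. Let $h_i$ be the corresponding kernels. Then

$$c_\nu(h_2\oplus h_1^*)=\min\{1,\nu(p),2\nu(v_1)\}-\min\{1,\nu(p),\nu(v_1)\}.$$

The limiting gap per block is again $\frac12$. Yet this function vanishes at every multiplier with values in $\{0,\infty\}$. It also vanishes at every multiplier that factors through the augmentation $\Lambda\to\mathbb Z$, which corresponds to ordinary homology.

## VI. CONCLUSION

For continuous blocks from a compact family, over compact convex sets, the best bounds given by (HP) and (HD) have been determined up to $o(N)$. For repeated blocks, constancy of $c_\nu(f)$ in $\nu$ is the exact condition for a vanishing gap per block, and invexity is one sufficient condition for it. The proof gives neither an explicit rate for the error term nor an efficient way to find the optimal constraints. Both questions are left open, as is the treatment of unbounded cones.

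## REFERENCES

[1] G. B. Dantzig, E. Eisenberg, and R. W. Cottle, "Symmetric dual nonlinear programs," *Pacific J. Math.*, vol. 15, pp. 809–812, 1965.

[2] B. Mond and T. Weir, "Generalized concavity and duality," in *Generalized Concavity in Optimization and Economics*, Academic Press, 1981, pp. 263–279.

[3] O. L. Mangasarian, "Second- and higher-order duality in nonlinear programming," *J. Math. Anal. Appl.*, vol. 51, pp. 607–620, 1975.

[4] K. Verma, P. Mathur, and T. R. Gulati, "Mixed type higher order symmetric duality over cones," *Int. J. Model. Optim.*, vol. 7, 2017, doi:10.7763/IJMO.2017.V7.563.

[5] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, pp. 225–245, 1976.

[6] C. Viterbo, "Symplectic topology as the geometry of generating functions," *Math. Ann.*, vol. 292, pp. 685–710, 1992.

[7] Q. Wei, "Subtleties of the minimax selector," *Enseign. Math.*, vol. 59, pp. 209–224, 2013.

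[8] A. Dold, "The fixed point index of fibre-preserving maps," *Invent. Math.*, vol. 25, pp. 281–297, 1974.

[9] E. S. Devinatz, M. J. Hopkins, and J. H. Smith, "Nilpotence and stable homotopy theory I," *Ann. of Math.*, vol. 128, pp. 207–241, 1988.

[10] M. J. Hopkins and J. H. Smith, "Nilpotence and stable homotopy theory II," *Ann. of Math.*, vol. 148, pp. 1–49, 1998.

[11] V. Strassen, "The asymptotic spectrum of tensors," *J. Reine Angew. Math.*, vol. 384, pp. 102–152, 1988.

[12] D. Rees, "Valuations associated with ideals (II)," *J. London Math. Soc.*, vol. 31, pp. 221–228, 1956.

[13] B. Bhatt and P. Scholze, "Projectivity of the Witt vector affine Grassmannian," *Invent. Math.*, vol. 209, pp. 329–423, 2017.

[14] A. D. Elmendorf, I. Kriz, M. A. Mandell, and J. P. May, *Rings, Modules, and Algebras in Stable Homotopy Theory*, Amer. Math. Soc., 1997.

[15] V. Angeltveit, "Topological Hochschild homology and cohomology of $A_\infty$ ring spectra," *Geom. Topol.*, vol. 12, pp. 987–1032, 2008.

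[16] A. J. de Jong, "Smoothness, semi-stability and alterations," *Publ. Math. IHÉS*, vol. 83, pp. 51–93, 1996.

[17] A. Mathew, "Examples of descent up to nilpotence," in *Geometric and Topological Aspects of the Representation Theory of Finite Groups*, Springer, 2018, pp. 269–311.

[18] R. Burklund, J. Hahn, and A. Senger, "On the boundaries of highly connected, almost closed manifolds," *Acta Math.*, vol. 231, pp. 205–344, 2023.

[19] J. F. Adams, "On the groups J(X), IV," *Topology*, vol. 5, pp. 21–71, 1966.
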